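# Sharp outlier tolerance of the oracle property for Gaussian eigenvalue clustering

Claude

*Autonomous unpublished manuscript*

Huang and Lee (2016) gave an oracle property for their eigenvalue-regularized covariance estimator *Cover*, assuming a fixed dimension and clean data. This paper studies that property for $n$ zero-mean Gaussian observations in dimension $p\le\kappa n$, with $\kappa<1$ fixed, when an adversary replaces $k$ of them. The main result concerns $p\to\infty$. The eigenvalue multiplicities can be recovered exactly for all log-eigenvalue gaps down to $\{1+o(1)\}\log\{(1+\sqrt{p/n})/(1-\sqrt{p/n})\}$ if and only if $k=o(\sqrt{np})$. In that range our eigenvalue estimate is within relative error $o(\sqrt{p/n})$ of the maximum likelihood estimate that knows both the clean data and the multiplicities. A second result covers $k\gg\sqrt{np}$ with $k/n$ bounded away from $1/2$ from below: the smallest recoverable gap is then asymptotic to $4\log\tan\{\pi/4+\pi k/(2n)\}$. The robust estimator is not known to be computable in polynomial time.

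**Keywords and phrases:** Adversarial contamination, Eigenvalue regularization, Exact separation, Oracle property.

## 1. INTRODUCTION

Deciding which eigenvalues of a covariance matrix are equal determines which principal subspaces are identifiable. When the multiplicities are known, maximum likelihood averages the sample eigenvalues within each group (Anderson, 1963). Theorem 1 of Huang and Lee (2016) states that *Cover* reproduces this estimate with probability tending to one. It assumes that $p$ is fixed, that there are no outliers, and that a nonconvex criterion has only one local minimizer. No corresponding theorem is given for their robust method.

For clean data, other grouping penalties have since been proposed (Tyler and Yi, 2020; Szwagier et al., 2025), and Tyler and Yi prove that their solution path eventually contains the true partition when $p$ is fixed. When $p$ is proportional to $n$, the basic result is the exact separation theorem of Bai and Silverstein (1998, 1999). Related methods estimate clustered eigenvalues and their proportions (Mestre, 2008; Yao et al., 2012) or count spikes (Passemier and Yao, 2014). All of these use the sample spectrum, which one outlier can spoil.

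For contaminated data, the closest work is Chen et al. (2018); see Ozminkowski et al. (2026) for adversarial corruption under constraints. With an outlier fraction $\varepsilon<1/5$ and small $p/n$, Chen et al. obtain the minimax operator-norm rate $\sqrt{p/n}+\varepsilon$. Thus $O(\sqrt{np})$ outliers leave the *rate* unchanged, and thresholding finds gaps that exceed an unspecified multiple of it. Such a bound cannot locate the recovery threshold, which has the same order as the error.

The goal of this paper is to determine how many outliers the threshold itself withstands. Put
$$
\Gamma_1(c)=\log\frac{1+\sqrt c}{1-\sqrt c},\qquad \Gamma_2(\varepsilon)=4\log\tan\Big(\frac\pi4+\frac{\pi\varepsilon}2\Big).
$$
For Gaussian data with $p\to\infty$ and $p\le\kappa n$, we show that the log-gap $\Gamma_1(p/n)$, at which clean sample spectra separate, is asymptotically attainable exactly when $k=o(\sqrt{np})$. The main step is to recover every clean *sample* eigenvalue with an error of smaller order than the minimax rate. We also show that $\Gamma_2(k/n)$ takes over when $k\gg\sqrt{np}$ and $\limsup k/n<1/2$. To our knowledge these thresholds under contamination are new.

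Section 2 collects what is needed about clean data. Section 3 constructs the robust estimator and proves its oracle property. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. EIGENVALUE CLUSTERING WITHOUT OUTLIERS

Fix $\kappa\in(0,1)$, let $2\le p\le\kappa n$, and write $c=p/n$. The constant $C$ depends only on $\kappa$ and may change between lines. The clean data form an $n\times p$ matrix $Y=X\Sigma^{1/2}$, where $\Sigma$ is positive definite and $X$ has independent standard normal entries. For a matrix $A$ with $N$ rows let $S(A)=A'A/N$. Eigenvalues are listed in decreasing order, with $\lambda_i=\lambda_i(\Sigma)$ and $\tilde\lambda_i=\lambda_i(S(Y))$.

### 2.1 The oracle estimate and the fusion step

For $i<p$ let $g_i(\Sigma)=\log(\lambda_i/\lambda_{i+1})$. The set of ties $\mathcal J(\Sigma)=\{i:g_i(\Sigma)=0\}$ encodes the multiplicities. Define
$$
\mathcal C(\gamma)=\{\Sigma: g_i(\Sigma)\ge\gamma\text{ for all }i\notin\mathcal J(\Sigma)\}.
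$$
This class places no other restriction on the number of clusters, their sizes or the condition number.

A set $J\subset\{1,\dots,p-1\}$ defines blocks by joining $i$ and $i+1$ for $i\in J$. Let $\operatorname{ave}_J(x)$ replace each coordinate of $x$ by its block mean. The oracle estimate is $\hat\lambda^{(\mathrm{ml})}=\operatorname{ave}_{\mathcal J(\Sigma)}(\tilde\lambda)$.

Each convex step of the *Cover* algorithm minimizes, over $\ell$,
$$
\sum_{i=1}^p(x_i-\ell_i)^2+\tau\sum_{i\in J}|\ell_i-\ell_{i+1}|.\tag{1}
$$
Here $x$ is the vector of sample eigenvalues, $\tau=\tau_1/(n\tau_2)$, and $J$ indexes the current differences smaller than $\tau_2/n$. The vector $\ell=\operatorname{ave}_J(x)$ is the unique minimizer if and only if $|\sum_{j\le i}(x_j-\ell_j)|\le\tau/2$ for all $i\in J$. In particular, $\tau\ge2\sum_jx_j$ suffices.

Some lower bound on $\tau$ is necessary. For $\Sigma=I_2$ the partial sum has order $n^{-1/2}$, so the oracle property requires $\tau_1/\tau_2\gg\sqrt n$. This condition is missing from the original statement.

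### 2.2 Gaps in the sample spectrum

Let $\mu_i(\Sigma,N)$ be the median of the logarithm of the $i$th sample eigenvalue, based on $N$ observations.

**Lemma 1.** *There is $b=b(\kappa)>0$ such that, for a clean sample $Y$ of size $N\ge 2p/(1+\kappa)$ and $1\le s\le bN$,*
$$
P\Big\{\max_i|\log\lambda_i(S(Y))-\mu_i(\Sigma,N)|>C\sqrt{(s+\log p)/N}\Big\}\le e^{-s}.
$$

*Proof.* The singular values of $X$ lie within $\sqrt p+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence, for suitable $a,b>0$, the set $\Omega=\{\sigma_{\min}(X)\ge a\sqrt N\}$ has probability at least $1-e^{-s-2}$. For $X,X^*\in\Omega$ and every $v$,
$$
\|X^*v\|\le\{1+\|X-X^*\|_F/(a\sqrt N)\}\|Xv\|.
$$
By the min–max principle, $\log\lambda_i(S(Y))$ is $2/(a\sqrt N)$-Lipschitz on $\Omega$. Extend it to the whole space with the same constant. The median $\mu_i$ lies between the quartiles of the extension, hence within $C/\sqrt N$ of its mean. Gaussian concentration and a union bound finish the proof. □

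The same singular value bound shows that, as $p\to\infty$, with probability tending to one,
$$
\max_i|\log(\tilde\lambda_i/\lambda_i)|\le C\sqrt c.\tag{2}
$$

The next lemma is a form of exact separation that is uniform in $\Sigma$ and allows $c\to0$. For $c$ bounded away from zero it follows from Bai and Silverstein's work. For $c\to0$ we use the coupling of Dyson Brownian motions (Bourgade et al., 2016) and the method of characteristics (Huang and Landon, 2019).

**Lemma 2.** *Let $p\to\infty$, and let $\Sigma$ and $i$ vary arbitrarily with $n$. Write $g=g_i(\Sigma)$ and $\tilde g=\mu_i(\Sigma,n)-\mu_{i+1}(\Sigma,n)$.*

(a) *If $g\ge(1+\eta)\Gamma_1(c)$ for a fixed $\eta>0$, then $\liminf\tilde g/\sqrt c>0$.*

(b) *If $g=0$, then $\tilde g=o(\sqrt c)$.*

(c) *If $i=\lfloor p(1+\sqrt c)/2\rfloor$ and $\Sigma=\operatorname{diag}(e^{\Gamma_1(c)}I_i,I_{p-i})$, then $\tilde g=o(\sqrt c)$.*

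(d) *If $\liminf c>0$, $N\le n$ and $N/n\to1$, then $\mu_i(\Sigma,n)-\mu_i(\Sigma,N)\to0$. Here $i=p$ is allowed.*

Because the sequences are arbitrary, these conclusions are uniform in $\Sigma$ and $i$.

*Proof.* We may pass to subsequences, so let $c\to c_0$. By Lemma 1, $\log\tilde\lambda_j=\mu_j(\Sigma,n)+o_P(\sqrt c)$. In (a) we may assume $g=O(\sqrt c)$, since (2) settles the case $g/\sqrt c\to\infty$. For (a)–(c), rescale $\Sigma$ so that
$$
1/\lambda_i=1-\delta,\qquad1/\lambda_{i+1}=1+\delta,\qquad\delta=\tanh(g/2).
$$
Then $\liminf\delta/\sqrt c>1$ in (a), $\delta=0$ in (b), and $\delta=\sqrt c$ in (c). For (d), rescale so that $\lambda_i=1$. Put $W=S(X)$.

*Case $c_0=0$.* Let $G$ be a GOE matrix with off-diagonal variance $1/p$. Both $G$ and $(W-I)/\sqrt c$ are orthogonally invariant. Their spectral distributions tend to the semicircle law (Bai and Yin, 1988), and their norms are at most $2+o_P(1)$. Giving them the same Haar eigenvectors therefore yields $W=I+\sqrt c\,\{G+o_P(1)\}$ in operator norm.

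Let $A=(I-\Sigma^{-1})/\sqrt c$ and $j\in\{i,i+1\}$. The number $y=c^{-1/2}\log\tilde\lambda_j$ is $O_P(1)$ by (2). By Sylvester's law of inertia, the $j$th eigenvalue of
$$
e^{-y\sqrt c}W-\Sigma^{-1}=\sqrt c\,\{A+G-yI+o_P(1)\}
$$
is zero. Hence $c^{-1/2}\log\tilde\lambda_j=\lambda_j(A+G)+o_P(1)$. Note that $\lambda_i(A)=-\lambda_{i+1}(A)=\delta/\sqrt c$.

In (c), the limiting spectral law of $A+G$ is the free convolution of the semicircle law with the uniform law $\nu$ on $\{-1,1\}$. By Biane (1997), its support is homeomorphic to the closure of $\{u:\int(u-x)^{-2}d\nu(x)>1\}$, which is $[-\sqrt3,\sqrt3]$. Its median is therefore unique. Since $i/p\to1/2$, both eigenvalues tend to this median, which proves (c).

For (a) and (b), perturb $A$ by $o(1)$ to make its eigenvalues distinct. The spectrum of $A+G$ is distributed as the value at time 1 of Dyson Brownian motion started from the spectrum of $A$ (Anderson et al., 2010, Section 4.3):
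$$
dx_j=\sqrt{2/p}\,dB_j+\frac1p\sum_{l\ne j}\frac{ds}{x_j-x_l}.
$$
Let $y_j(s)$ solve the same system without noise, from the same starting point. Neither system has collisions. The differences $u_j=x_j-y_j$ satisfy
$$
du_j=\sqrt{2/p}\,dB_j+\sum_{l\ne j}\frac{u_l-u_j}{p(x_j-x_l)(y_j-y_l)}\,ds.
$$
The weights are positive and symmetric, so the drift decreases $\sum u_j^2$ and $\sum u_j^4$. Itô's formula gives $E\sum u_j(s)^2\le2s$, and then $E\sum u_j(1)^4\le12/p$. It therefore suffices to study $D=y_i-y_{i+1}$. We have
$$
\dot D=\frac2{pD}-\frac Dp\sum_{l\ne i,i+1}\frac1{(y_i-y_l)(y_{i+1}-y_l)}\le\frac2{pD}.
$$
Thus $D(1)^2\le D(0)^2+4/p$, which proves (b).

For (a), fix $\rho>1$ and $h>0$ with $\rho+h<\liminf\delta/\sqrt c$. Let $z$ solve $\dot z=p^{-1}\sum R_j$ with $z(0)=\pm h$, where $R_j=1/(z-y_j)$. Put $Q=p^{-1}\sum R_j^2$. Using $R_j-R_l=(y_j-y_l)R_jR_l$,
$$
\dot Q=\frac1{p^2}\sum_{j\ne l}R_jR_l(R_j^2+R_jR_l+R_l^2)-\frac2{p^2}\sum_{j,l}R_j^3R_l=Q^2-\frac3{p^2}\sum_jR_j^4\le Q^2.
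$$
Since $Q(0)\le\rho^{-2}$, we get $Q(s)\le1/(\rho^2-s)$. Both solutions $z_\pm$ thus stay between $y_{i+1}$ and $y_i$ up to time 1. By Cauchy–Schwarz, $\dot z_+-\dot z_-\ge-(z_+-z_-)/(\rho^2-s)$. Hence $D(1)\ge2h(1-\rho^{-2})$, which proves (a).

*Case $c_0>0$.* By (2), the sample eigenvalues in question stay in a fixed compact subset of $(0,\infty)$ with probability tending to one. Lowering all population eigenvalues above $L$ to $L$ changes each $1/\tilde\lambda_j$ by at most $\|W^{-1}\|/L$. Raising those below $1/L$ to $1/L$ changes each $\tilde\lambda_j$ by at most $\|W\|/L$. We may therefore assume that the spectrum of $\Sigma$ lies in $[1/L,L]$, provided the bound in (a) does not depend on $L$.

Along a subsequence, $\delta$ converges to some $\delta_0$, the relevant medians converge, and the population and sample spectral distributions tend to laws $H$ and $F$. Put
$$
\psi(\omega)=\omega+c_0\omega\int\frac{x\,dH(x)}{\omega-x},\qquad\psi'(\omega)=1-c_0\int\frac{dH(x)}{(\omega/x-1)^2}.
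$$
Call $\omega>0$ *admissible* if $\omega\notin\operatorname{supp}H$ and $\psi'(\omega)>0$. We use two published facts.

- The positive points outside $\operatorname{supp}F$ are exactly the values $\psi(\omega)$ at admissible $\omega$ (Silverstein and Choi, 1995).
- Suppose $\omega$ is admissible and a fixed neighborhood of it eventually contains no eigenvalue of $\Sigma$. Then, with probability tending to one, $S(Y)$ has as many eigenvalues above $\psi(\omega)$ as $\Sigma$ has above $\omega$ (Bai and Silverstein, 1998, 1999).

A small neighborhood of an admissible $\omega$ contains only $o(p)$ population eigenvalues. Moving them all to its left end, or all to its right end, preserves $H$ and moves the sample eigenvalues in the same direction. So for any index sequence $j$, with probability tending to one,
$$
\liminf\lambda_j>\omega\ \Rightarrow\ \tilde\lambda_j>\psi(\omega),\qquad\limsup\lambda_j<\omega\ \Rightarrow\ \tilde\lambda_j\le\psi(\omega).\tag{3}
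$$

In (a), every $x\in\operatorname{supp}H$ has $|1/x-1|\ge\delta_0>\sqrt{c_0}$. Hence there is $h>0$, depending only on $(c_0,\delta_0)$, such that $[1-h,1+h]$ lies strictly between $\lim\lambda_{i+1}$ and $\lim\lambda_i$, and $\psi'\ge h$ on this interval. By (3), $\tilde\lambda_i-\tilde\lambda_{i+1}\ge2h^2$ with probability tending to one. This proves (a).

In (b) and (c), suppose that $\tilde\lambda_{i+1}$ and $\tilde\lambda_i$ have limits $y_-<y_+$. Then $F$ has no mass in $(y_-,y_+)$, so infinitely many admissible $\omega$ have $\psi(\omega)$ in this interval. By (3), all of them lie in $[\lim\lambda_{i+1},\lim\lambda_i]$. In (b) this is a single point, a contradiction. In (c), $H$ has masses $(1\pm\sqrt{c_0})/2$ at $1/(1\mp\sqrt{c_0})$. Between these atoms $\psi'$ is concave, and direct calculation gives $\psi'(1)=\psi''(1)=0$. No point there is admissible, again a contradiction.

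In (d), let $y_-$ and $y_+$ be the limits of the $i$th sample eigenvalue for the first $N$ rows and for all $n$ rows. The two Gram matrices differ by a positive semidefinite matrix of rank $o(p)$. By interlacing, $y_-\le y_+$ and $F$ has no mass in $(y_-,y_+)$. Both samples have the same $\psi$. By (3), any admissible $\omega$ with $\psi(\omega)\in(y_-,y_+)$ must equal 1. Thus $y_-=y_+$. □

## 3. EIGENVALUE CLUSTERING WITH OUTLIERS

Let $d(Y,Z)$ be the number of rows in which $Y$ and $Z$ differ. We now observe only a matrix $Z$ with $d(Y,Z)\le k$, and write $\varepsilon=k/n$. The adversary may use both $\Sigma$ and $Y$. Probabilities of statements about all such $Z$ are read as inner probabilities, so no measurable selection is needed.

### 3.1 A robust criterion

We look for data near $Z$ that resemble a Gaussian sample. This follows the minimum distance principle (Donoho and Liu, 1988) and its use with resilient sets (Steinhardt et al., 2018). The aim of imitating the output on clean data also appears, for message passing, in Ivkov and Schramm (2026).

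Let $\beta>0$ be small and $C_0$ large, both depending only on $\kappa$. Fix $1\le t\le\beta n$ and put $r=\sqrt{(p+t)/n}$. Write $\xi$ for a standard normal variable and $\theta_\Sigma(a,b)$ for the angle between $\Sigma^{1/2}a$ and $\Sigma^{1/2}b$. Let $T(\Sigma)$ be the set of $n\times p$ matrices $Y$, with rows $Y_l'$, that satisfy the following conditions.

(T1) For all linearly independent $a$ and $b$,
$$
\big|n^{-1}\#\{l:(a'Y_l)(b'Y_l)<0\}-\theta_\Sigma(a,b)/\pi\big|\le C_0r.
$$

(T2) For all $v$ with $v'\Sigma v=1$ and all $M\ge0$,
$$
\Big|\frac1n\sum_l\{(v'Y_l)^2-M\}_+-E(\xi^2-M)_+\Big|\le C_0\big(e^{-M/10}r+r^2+M/n\big).
$$

(T3) For every $Y^-$ obtained by deleting $j$ rows, $0\le j\le\beta n$, and every $i$,
$$
|\log\lambda_i(S(Y^-))-\mu_i(\Sigma,n-j)|\le C_0\sqrt{\{j\log(en/j)+t+\log p\}/n},
$$
where the term $j\log(en/j)$ is zero at $j=0$.

The estimator has three steps.

1. **Repair.** Choose $Y^\dagger\in\bigcup_\Sigma T(\Sigma)$ minimizing $d(Z,Y^\dagger)$. Let $\lambda^\dagger$ be the eigenvalues of $S(Y^\dagger)$.
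2. **Select.** Let $\hat J$ be the union of $\mathcal J(\Sigma^*)$ over all $\Sigma^*$ for which some $Y^*\in T(\Sigma^*)$ has $d(Z,Y^*)\le k$.
3. **Fuse.** Return $\hat\lambda=\operatorname{ave}_{\hat J}(\lambda^\dagger)$, the minimizer of (1) with $x=\lambda^\dagger$, $J=\hat J$ and large $\tau$.

Only Step 2 uses the bound $k$, and no step uses the size of the gaps.

**Lemma 3.** *For every $\Sigma$, $P\{Y\in T(\Sigma)\}\ge1-e^{-t}$.*

*Proof.* We show that each condition fails with probability at most $e^{-t}/3$.

The sets $\{y:(a'y)(b'y)<0\}$ have probability $\theta_\Sigma(a,b)/\pi$. Each is a Boolean combination of four half-spaces, so the class has VC dimension $O(p)$. The VC bound (Vershynin, 2018, Section 8.3) and McDiarmid's inequality give (T1).

For (T3), apply Lemma 1 with $s=t+j\log(en/j)+j+2$, and sum over $j$ and the at most $(en/j)^j$ deleted sets.

For (T2), assume $\Sigma=I$ and fix an integer $m\ge0$. Consider $f_{v,M}(x)=\{(v'x)^2-M\}_+$ for $\|v\|\le1$ and $m\le M\le m+1$. If $(v,M)$ and $(v^*,M^*)$ are at Euclidean distance $D$, the difference $f-f^*$ vanishes outside an event of probability at most $2e^{-m/2}$. Also,
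$$
|f-f^*|\le|(v-v^*)'x|\,(|v'x|+|v^{*\prime}x|)+D.
$$
Cauchy–Schwarz gives $E|f-f^*|^q\le q!\,(CD)^qe^{-m/4}$ for $q\ge2$. By Bernstein's inequality, the centered empirical mean of $f-f^*$ is at most
$$
CD\big(e^{-m/8}\sqrt{s/n}+s/n\big)
$$
in absolute value, except with probability $2e^{-s}$.

Chain from $f_{0,m}=0$ through $2^{-j}$-nets, whose log-cardinalities are $O((j+1)p)$, and take $s=C(j+1)p+t+m$ at level $j$. Except with probability $e^{-t-m}/6$, the deviation is uniformly at most
$$
C\big\{e^{-m/8}\sqrt{(p+t+m)/n}+(p+t+m)/n\big\}\le C\big(e^{-M/10}r+r^2+M/n\big).
$$
Summing the exceptional probabilities over $m$ proves (T2). □

### 3.2 Comparing nearby data sets

The next lemma is deterministic. In part (b) the sampling error $r$ enters only through a logarithm and through $r^2$. This is what lets the error be much smaller than $r$.

**Lemma 4.** *Let $Y\in T(\Sigma)$, $Y^*\in T(\Sigma^*)$ and $d(Y,Y^*)\le2k$.*

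(a) *If $\varepsilon+C_0r<1/2$, then $|g_i(\Sigma)-g_i(\Sigma^*)|\le\Gamma_2(\varepsilon+C_0r)$ for all $i$.*

(b) *There is $b_0=b_0(\kappa)>0$ such that, if $k\ge1$ and $\varepsilon+r\le b_0$, then*
$$
e^{-\Delta}S(Y)\preceq S(Y^*)\preceq e^{\Delta}S(Y),\qquad\Delta=C\{\varepsilon\log(e+r/\varepsilon)+r^2\}.
$$

(c) *If $p\to\infty$, $t=o(p)$ and $k=o(\sqrt{np})$, then, uniformly over all such pairs,*
$$
\max_i|\mu_i(\Sigma,n)-\mu_i(\Sigma^*,n)|+\max_i\Big|\log\frac{\lambda_i(S(Y))}{\lambda_i(S(Y^*))}\Big|=o(\sqrt c).
$$

*Proof.* (a) Let $\rho$ be the ratio of the extreme eigenvalues of $\Sigma^{*-1}\Sigma$. The min–max principle gives $|g_i(\Sigma)-g_i(\Sigma^*)|\le\log\rho$. Choose $v,w$ that are $\Sigma^*$-orthonormal and $\Sigma$-orthogonal, with $v'\Sigma v=\rho\,w'\Sigma w$. For $a=v+\rho^{1/4}w$ and $b=v-\rho^{1/4}w$,
$$
\theta_{\Sigma^*}(a,b)=2\arctan\rho^{1/4},\qquad\theta_\Sigma(a,b)=\pi-2\arctan\rho^{1/4}.
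$$
The two empirical frequencies in (T1) differ by at most $2\varepsilon$. Hence $(4/\pi)\arctan\rho^{1/4}-1\le2\varepsilon+2C_0r$, which is the claim.

(b) Fix $v\ne0$. By symmetry and scaling, assume $v'\Sigma v=1\ge s=v'\Sigma^*v$. Put $q=v'S(Y)v$ and $q^*=v'S(Y^*)v$. Taking $M=0$ in (T2) gives $|q-1|+|q^*-s|\le Cr$, and so $1-s\le|q-q^*|+Cr$.

Now split $y^2=\min(y^2,M)+(y^2-M)_+$. The averages of the first part differ by at most $2\varepsilon M$. For the second part, apply (T2) to $Y$ at $(v,M)$ and to $Y^*$ at $(v/\sqrt s,M/s)$. The expectations satisfy
$$
0\le E(\xi^2-M)_+-E(s\xi^2-M)_+\le(1-s)E\{\xi^2I(\xi^2>M)\}\le\sqrt3\,(1-s)e^{-M/4}.
$$
Therefore
$$
|q-q^*|\le2\varepsilon M+\sqrt3\,e^{-M/4}(|q-q^*|+Cr)+2C_0\big(e^{-M/10}r+r^2+M/n\big).
$$
Take $M=10\log(e+r/\varepsilon)$. Then $\sqrt3\,e^{-M/4}<1/2$, $e^{-M/10}r\le\varepsilon$ and $1/n\le\varepsilon$. Thus $|q-q^*|\le C(\varepsilon M+r^2)$. For small $b_0$ this bound is at most $1/4$ and $q\ge1/2$, so $|\log(q^*/q)|\le\Delta$.

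(c) By (T3) with $j=0$, the two maxima differ by $o(\sqrt c)$, so it suffices to bound either one. We may assume $k\ge1$ and $c\to c_0$.

If $c_0=0$, then $r\sim\sqrt c\to0$ and $\varepsilon/r\to0$. Part (b) applies with $\Delta=o(\sqrt c)$.

If $c_0>0$, then $k=o(n)$. Delete $2k$ rows, including all those on which $Y$ and $Y^*$ differ. The remaining matrices coincide, so (T3) gives
$$
\max_i|\mu_i(\Sigma,n-2k)-\mu_i(\Sigma^*,n-2k)|\to0.
$$
Lemma 2(d) allows $n-2k$ to be replaced by $n$. □

### 3.3 Theoretical properties

**Theorem 1.** *Let $p\to\infty$, $p\le\kappa n$, $k=o(\sqrt{np})$ and $t=o(p)$, and fix $\eta>0$. For all large $n$ and every $\Sigma$, the following hold with probability at least $1-e^{-t}$, simultaneously for all $Z$ with $d(Y,Z)\le k$. The $o$-terms are deterministic and do not depend on $\Sigma$.*

(a) *$\max_i|\log(\lambda_i^\dagger/\tilde\lambda_i)|=o(\sqrt{p/n})$.*

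(b) *If $\Sigma\in\mathcal C\big((1+\eta)\Gamma_1(p/n)\big)$, then*
$$
\hat J=\mathcal J(\Sigma)\qquad\text{and}\qquad\max_i\big|\log(\hat\lambda_i/\hat\lambda_i^{(\mathrm{ml})})\big|=o(\sqrt{p/n}).
$$
*If moreover $Z=Y$, then $\hat\lambda=\hat\lambda^{(\mathrm{ml})}$.*

*Proof.* Work on the event $Y\in T(\Sigma)$ of Lemma 3. Then $d(Z,Y^\dagger)\le d(Z,Y)$, so $d(Y,Y^\dagger)\le2k$, and $Y^\dagger=Y$ when $Z=Y$. Lemma 4(c) gives (a).

The true $\Sigma$ qualifies in Step 2, so $\mathcal J(\Sigma)\subset\hat J$. Suppose that some $i\notin\mathcal J(\Sigma)$ is a tie of a qualifying $\Sigma^*$. By Lemma 2(a) and (b),
$$
\mu_i(\Sigma,n)-\mu_{i+1}(\Sigma,n)\ge b_\eta\sqrt c,\qquad\mu_i(\Sigma^*,n)-\mu_{i+1}(\Sigma^*,n)=o(\sqrt c),
$$
where $b_\eta>0$ depends only on $\eta$ and $\kappa$. This contradicts Lemma 4(c). Hence $\hat J=\mathcal J(\Sigma)$. Block averaging preserves relative error bounds, so the rest follows from (a). □

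For well-conditioned matrices, Steps 2 and 3 can be replaced by the original *Cover* algorithm. This requires neither knowledge of $k$ nor uniqueness of the local minimizer.

**Corollary 1.** *In Theorem 1(b), suppose also that the eigenvalues of $\Sigma$ lie in $[1/L,L]$ for a fixed $L$. There is $b=b(\eta,\kappa,L)>0$ such that, on the same event and for large $n$, Algorithm 1 of Huang and Lee (2016) returns $\hat\lambda$ when it is applied to $Y^\dagger$, started at the unpenalized solution, and tuned with*
$$
\tau_2=b\sqrt{np},\qquad\tau_1/\tau_2\ge2\|Y^\dagger\|_F^2.
$$
*In particular, on clean data it returns $\hat\lambda^{(\mathrm{ml})}$ without any repair.*

*Proof.* By (2), (T3) and Theorem 1(a), all $\lambda^\dagger_i$ lie in $[1/(CL),CL]$. By Lemma 2, the difference $\lambda^\dagger_i-\lambda^\dagger_{i+1}$ is $o(\sqrt c)$ at ties. Elsewhere it exceeds $b\sqrt c=\tau_2/n$, if $b$ is small. The first convex step is therefore (1) with $J=\mathcal J(\Sigma)$, and it returns the block means. Averaging does not shrink the differences between blocks. The next step has the same $J$, and the algorithm stops. □

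The next result is nonasymptotic. It covers fixed $p$ and outlier fractions up to $1/2$.

**Theorem 2.** *Let $2\le p\le\kappa n$, $\varepsilon+C_0r<1/2$ and $\gamma>\Gamma_2(\varepsilon+C_0r)$. For every $\Sigma\in\mathcal C(\gamma)$, with probability at least $1-e^{-t}$, all $Z$ with $d(Y,Z)\le k$ give $\hat J=\mathcal J(\Sigma)$, and $Z=Y$ gives $\hat\lambda=\hat\lambda^{(\mathrm{ml})}$. If also $k\ge1$ and $\varepsilon+r\le b_0$, then on the same event*
$$
\max_i\big|\log(\hat\lambda_i/\hat\lambda_i^{(\mathrm{ml})})\big|\le C\{\varepsilon\log(e+r/\varepsilon)+r^2\}.
$$

*Proof.* Repeat the proof of Theorem 1, using Lemma 4(a) to exclude false ties and Lemma 4(b) to bound the error. □

With $p$ fixed, $k=0$ and $t\to\infty$ slowly, this gives $P(\hat\lambda=\hat\lambda^{(\mathrm{ml})})\to1$ whenever $\sqrt n\,\gamma\to\infty$.

## 4. LIMITS OF OUTLIER TOLERANCE

For an arbitrary estimator $\check J$ of the ties, consider the probability of being correct against every adversary. Its minimax value is
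$$
\Pi(k,\gamma)=\sup_{\check J}\inf_{\Sigma\in\mathcal C(\gamma)}P_\Sigma\big\{\check J(Z)=\mathcal J(\Sigma)\text{ for all }Z\text{ with }d(Y,Z)\le k\big\}.
$$
It is nondecreasing in $\gamma$ and nonincreasing in $k$. Define the critical gap $\gamma^*=\inf\{\gamma>0:\Pi(k,\gamma)\ge0.9\}$.

Lower bounds through Hamming distance have been used in robust testing by Acharya et al. (2021) and Canonne et al. (2023). Part (a) below combines this idea with the blowing-up inequality (Marton, 1986) and a relative entropy bound at the separation threshold. Part (b) is a two-point argument of the kind used for minimax bias; see Donoho and Liu (1988) and, for bias in scatter estimation, Adrover (1998).

**Theorem 3.** *Let $2\le p\le\kappa n$.*

(a) *If $p\to\infty$ and $\limsup\gamma/\Gamma_1(p/n)\le1$, there is a sequence $k_0=o(\sqrt{np})$ such that $\Pi(k_0,\gamma)\to0$.*

(b) *For $1\le k<n/2$, $\Pi(k,\Gamma_2(k/n))\le3/4$.*

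*Proof.* (a) By monotonicity, assume $\gamma/\Gamma_1(c)\to1$. Let $m=\lfloor p(1+\sqrt c)/2\rfloor$ and
$$
\Lambda_j=\operatorname{diag}(e^\gamma I_{m+j},I_{p-m-j}),\qquad j=0,1.
$$
For large $p$ these belong to $\mathcal C(\gamma)$ and have different ties. Let $P_j$ be the law of $Y$ when $\Sigma=U\Lambda_jU'$ with $U$ Haar orthogonal. We first show that
$$
K:=\mathrm{KL}(P_1\|P_0)=o(p).\tag{4}
$$

Fix $0<\sigma\le1/2$ and let $A_j=X(\Lambda_j-\sigma^2I)^{1/2}$, with the same $X$ for both $j$. Let $D_j$ be the $n\times p$ diagonal matrix of ordered singular values of $A_j$. Take an independent copy $\tilde X$ of $X$ and independent Haar matrices $O$ and $U$. The rows of $A_j+\sigma\tilde X$ are independent $N(0,\Lambda_j)$ vectors. By orthogonal invariance, $P_j$ is the law of $O(D_j+\sigma\tilde X)U'$. Data processing and joint convexity of relative entropy give
$$
K\le E\|D_1-D_0\|_F^2/(2\sigma^2).\tag{5}
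$$

Put $\ell_{j,i}=\log\lambda_i(S(A_j))$ and $u_i=\ell_{1,i}-\ell_{0,i}$. Taking determinants,
$$
\sum_iu_i=\gamma_\sigma:=\log\frac{e^\gamma-\sigma^2}{1-\sigma^2}\in[\gamma,(1+2\sigma^2)\gamma].
$$
The matrix $A_1A_1'-A_0A_0'$ is positive semidefinite of rank one. Interlacing gives $u_i\ge0$ and
$$
u_i\le\ell_{1,i}-\ell_{1,i+1}\quad(i\le m),\qquad u_i\le\ell_{0,i-1}-\ell_{0,i}\quad(i\ge m+1).
$$
Except for $i=m+1$, these are sample gaps at population ties. Lemmas 1 and 2(b) therefore give $\max_{i\ne m+1}u_i=o_P(\gamma)$.

For $i=m+1$, note that $\Lambda_0-\sigma^2I$ has log-gap $\gamma_\sigma$. Changing this to $\Gamma_1(c)$ changes every sample log-gap by at most $|\gamma_\sigma-\Gamma_1(c)|$. Lemmas 1 and 2(c) then give $u_{m+1}\le\{2\sigma^2+o_P(1)\}\gamma$. Consequently
$$
\sum_iu_i^2\le u_{m+1}^2+\gamma_\sigma\max_{i\ne m+1}u_i\le\{4\sigma^4+o_P(1)\}\gamma^2,
$$
while $\sum_iu_i^2\le4\gamma^2$ always.

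We also have $\|D_1-D_0\|_F^2\le\|A_1\|^2\sum_iu_i^2/4$, $E\|A_1\|^4\le Cn^2$ and $n\gamma^2\le Cp$. By (5), Cauchy–Schwarz and bounded convergence, $\limsup K/p\le C\sigma^2$. Letting $\sigma\to0$ proves (4).

Choose $k_0=o(\sqrt{np})$ with $k_0^2/\{n(1+K)\}\to\infty$. Suppose that along a subsequence some estimator succeeds with probability at least $\alpha>0$ throughout $\mathcal C(\gamma)$. Let $E_j$ be the set of $Y$ for which it returns $\mathcal J(\Lambda_j)$ at every $Z$ with $d(Y,Z)\le k_0$. Replace $E_j$ by its Lebesgue measurable kernel if necessary.

The sets $E_0$ and $E_1$ are at Hamming distance greater than $2k_0$, since otherwise one $Z$ would be within $k_0$ of both. For a product measure $P$ and sets at distance at least $D$, McDiarmid's inequality applied to the distance from one set gives $P(E_0)P(E_1)\le e^{-D^2/n}$. Apply this conditionally on $U$, with $\Sigma=U\Lambda_0U'$, and average. This yields
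$$
P_0(E_1)\le\alpha^{-1}e^{-k_0^2/n},\qquad\text{whereas}\qquad P_1(E_1)\ge\alpha.
$$
Hence
$$
K\ge P_1(E_1)\log\{1/P_0(E_1)\}-\log2\ge\alpha(k_0^2/n+\log\alpha)-\log2,
$$
contradicting the choice of $k_0$.

(b) Put $\gamma=\Gamma_2(\varepsilon)$, and take
$$
\Sigma_0=\operatorname{diag}(1,1,e^{-2\gamma}I_{p-2}),\qquad\Sigma_1=\operatorname{diag}(e^{\gamma/2},e^{-\gamma/2},e^{-2\gamma}I_{p-2}).
$$
Both lie in $\mathcal C(\gamma)$, and their ties differ. The density of $N(0,\Sigma_1)$ is the larger one exactly on the set $\{|y_2/y_1|<e^{-\gamma/4}\}$. Since $y_2/y_1$ is a scaled Cauchy variable, the total variation distance is
$$
\frac2\pi\big(\arctan e^{\gamma/4}-\arctan e^{-\gamma/4}\big)=2\varepsilon.
$$
Couple the two samples optimally, row by row. Their distance is binomial with integer mean $2k$, so it is at most $2k$ with probability at least $1/2$. On that event one $Z$ is within $k$ of both samples, and no estimator succeeds for both. The two success probabilities thus sum to at most $3/2$. □

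**Corollary 2.** *Let $2\le p\le\kappa n$.*

(a) *As $p\to\infty$,*
$$
\limsup\frac{\gamma^*}{\Gamma_1(p/n)}\le1\quad\Longleftrightarrow\quad k=o(\sqrt{np}).
$$
*Moreover, there is $k_0=o(\sqrt{np})$ such that $\gamma^*/\Gamma_1(p/n)\to1$ whenever $k_0\le k=o(\sqrt{np})$.*

(b) *There is $C=C(\kappa)$ such that, if $k\ge1$ and $k/n+C\sqrt{p/n}<1/2$, then*
$$
\Gamma_2(k/n)\le\gamma^*\le\Gamma_2\big(k/n+C\sqrt{p/n}\big).
$$
*In particular, $\gamma^*/\Gamma_2(k/n)\to1$ if $k/\sqrt{np}\to\infty$ and $\limsup k/n<1/2$.*

*Proof.* (a) Sufficiency is Theorem 1 with $t=3$. Conversely, suppose the limit superior is at most 1, and put $\gamma=\gamma^*+\Gamma_1(c)/p$. Then $\Pi(k,\gamma)\ge0.9$, so Theorem 3(a) forces $k<k_0=o(\sqrt{np})$ eventually. For the last claim, apply Theorem 3(a) with $\gamma=\Gamma_1(c)$.

(b) Use Theorem 3(b), and Theorem 2 with $t=3$. For large $C$ the hypothesis ensures $3\le\beta n$. The limit follows from $\Gamma_2(0)=0$ and $\Gamma_2'(\varepsilon)=4\pi/\cos(\pi\varepsilon)$. □

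## 5. CONCLUDING REMARKS

For Gaussian data with $p\to\infty$ and $p\le\kappa n$, the oracle property holds down to the separation threshold $\Gamma_1(p/n)$ in the presence of $o(\sqrt{np})$ adversarial outliers. No method attains that threshold with $a\sqrt{np}$ outliers, for any fixed $a>0$. With many more outliers, as long as their fraction stays bounded below $1/2$, the threshold is $\Gamma_2(k/n)$.

Three questions are not settled here. When $k$ has exact order $\sqrt{np}$, we do not identify the constant in $\gamma^*$. The necessity of $\Gamma_1$ is proved only for $k\ge k_0$. Finally, we know no fast algorithm for the repair and selection steps, and the low-degree lower bounds of Diakonikolas et al. (2025) for robust covariance estimation suggest that computation may impose further limits.
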